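# Factor Two Is Unattainable in Network Design with Weighted Degree Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted degree of a vertex is the total weight of its incident edges. We study the problem of finding a minimum cost network in which each vertex $v$ has weighted degree at most $b(v)$. For spanning trees, two classical special cases are bounded degree trees and scheduling on unrelated machines. In both, optimal cost is attainable if each bound may be exceeded by one edge, and hence by a factor of 2.

We prove that these two guarantees have no common generalization unless P = NP. For a small absolute constant $\epsilon>0$, it is NP-hard to find a spanning tree of cost at most $1+\epsilon$ times the optimum and weighted degrees at most $(2+\epsilon)b(v)$. For survivable networks with non-uniform edge-connectivity requirements, the same degree factor is NP-hard even without costs. For bases of partition matroids, we show that the NP-hardness threshold for estimating the additive degree violation equals the gap of the natural linear program, which is at least $3/2$ times the maximum weight. The case of spanning trees without costs remains open.

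## 1 Introduction

Let $G=(V,E)$ be an undirected graph, possibly with parallel edges, in which each edge $e$ places a weight $w(e,v)\ge 0$ on each of its end vertices $v$. For $F\subseteq E$, the *weighted degree* $d_w(v;F)$ is the sum of $w(e,v)$ over the edges of $F$ at $v$. The weighted degree of $F$ is $\max_v d_w(v;F)$. We call $w$ *symmetric* if each edge has the same weight at both ends, and write $w_{\max}$ for the largest weight.

Fukunaga and Nagamochi [5] studied the following problems. Their model also has edges whose weight may be allocated between the ends. We use only edges with fixed weights, so our lower bounds hold for their full model.

**Weighted degree bounded spanning tree problem (WDBoundedTree):** Given $G$, $w$, edge costs $c$ and bounds $b$, find a cheapest spanning tree $T$ with $d_w(v;T)\le b(v)$ for all $v$.

**Weighted degree bounded survivable network problem (WDBoundedNetwork):** Instead of a tree, find a cheapest edge set that obeys the bounds and has at least $f(U)$ edges leaving each non-empty $U\subsetneq V$. Here $f$ is skew supermodular. We need only the standard case in which $f$ asks for $r(u,v)$ edge-disjoint paths between each pair $u,v$.

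The problems MinimumWDTree and MinimumWDNetwork have no costs or bounds, and ask to minimize the weighted degree. On a feasible instance, an *$(\alpha,\beta)$-approximation algorithm* returns in polynomial time a solution of cost at most $\alpha$ times the optimum with weighted degrees at most $\beta b(v)$.

There is a natural candidate for the best guarantee for trees: optimal cost, with each bound exceeded by at most one edge. Singh and Lau [17] achieved this for unit weights. Shmoys and Tardos [16] achieved it for the generalized assignment problem, which is the case where jobs are attached as leaves to machines. Edges with $w(e,v)>b(v)$ can be discarded, so this guarantee would give a $(1,2)$-approximation. That would match the known lower bound of 2 [7].

We show that the candidate is wrong. Unless P = NP, the following hold for an absolute constant $\epsilon>0$.

- WDBoundedTree has no $(1+\epsilon,2+\epsilon)$-approximation (Theorem 1). At optimal cost, the number of edges per vertex by which a polynomial time algorithm must be allowed to exceed the bounds is exactly two (Corollary 1).
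- MinimumWDNetwork has no $(2+\epsilon)$-approximation (Theorem 2). This holds when one pair of vertices has a large requirement and all other pairs have requirement 2.

Both results use uniform bounds and symmetric weights with three values. Our $\epsilon$ is very small. When the spanning tree is replaced by a basis of a partition matroid, we obtain an explicit constant and identify the threshold with the gap of the linear program (Theorem 3).

The first two results share one idea. If all positive weights and all bounds are 1, gap versions of NP-hard problems force a constant fraction of the vertices to take two edges. We make many copies of such an instance and let a good solution leave a few copies idle. We then add light edges that fit exactly into the idle copies. Their pattern comes from a hard instance of hypergraph vertex cover, so in the negative case they cannot all avoid the vertices that already carry two edges.

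### Previous Works

Without costs, the two one-edge guarantees are due to Fürer and Raghavachari [6] and to Lenstra, Shmoys and Tardos [10]. Király, Lau and Singh [9] extended the unit weight result, with costs, to matroid bases.

For fixed weights, Fukunaga and Nagamochi [5] gave a $(1,4)$-approximation for trees and a $(2,7)$-approximation for survivable networks. Theorem 9 of Linhares, Olver, Swamy and Zenklusen [11] gives optimal cost and weighted degrees at most $b(v)+2w_{\max}$ for bases of any matroid, and a $(1,3)$-approximation for trees. Ghodsi et al. [7] proved that MinimumWDTree is NP-hard to approximate within any factor below 2. We know of no earlier hardness result above 2 for trees or survivable networks. For the related demand matching problem, Pan and Goemans [12] gave bicriteria algorithms and lower bounds relative to the linear program.

The trade-off between one large item and many small ones is familiar from integrality gaps in scheduling, such as that of Verschae and Wiese [18]. Section 4 composes a fixed gap example with a hard constraint system, in the spirit of Raghavendra [14] and of Charikar, Newman and Nikolov [3].

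### Organization

Section 2 introduces the light edges and proves the result for trees. Section 3 treats survivable networks, and Section 4 treats matroid bases. Section 5 lists what remains open.

## 2 Hardness for Spanning Trees

We use the following result of Dinur, Guruswami, Khot and Regev [4]. The form with bounded degree is recorded in [8].

**Fact 1.** *For every $\eta>0$ there is an integer $D$ with the following property. Given a hypergraph $H=(J,\mathcal E)$ in which each vertex lies in at most $D$ hyperedges, it is NP-hard to distinguish between two cases:*

- *(yes) some set $C\subseteq J$ with $|C|\le\eta|J|$ meets every hyperedge;*
- *(no) every set of at least $\eta|J|$ vertices contains a hyperedge.*

Let $m=|J|$. Hyperedges are non-empty, so $|\mathcal E|\le Dm$.

In this section and the next, weights are symmetric and belong to $\{0,1/D,1\}$. Edges of weight 1 are *heavy*, and edges of weight $1/D$ are *light*.

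Let $P$ be a finite set, and suppose that a graph has a vertex $p^j$, called a *port*, for each $p\in P$ and $j\in J$. To *add guards* means the following. For each $p\in P$ and $h\in\mathcal E$, create a *guard* vertex $z(p,h)$, and join it by light edges to all $p^j$ with $j\in h$. There will be no other light edges.

**Lemma 1.**

(i) *In the yes case, one can choose one light edge at each guard so that the chosen edges touch only ports $p^j$ with $j\in C$, and have total weight at most 1 at each port.*

(ii) *In the no case, let $F$ contain a light edge at every guard and have weighted degree less than $2+1/D$. Then every vertex has at most two heavy edges in $F$, and fewer than $\eta|P|m$ ports have two.*

*Proof.* (i) Join $z(p,h)$ to $p^j$ for some $j\in h\cap C$. A port is incident with at most $D$ light edges.

(ii) Three heavy edges weigh $3\ge 2+1/D$, which proves the first assertion. Fix $p$, and let $J_p$ be the set of indices $j$ such that $p^j$ has two heavy edges in $F$. If $|J_p|\ge\eta m$, then $J_p$ contains a hyperedge $h$. A light edge of $F$ at $z(p,h)$ then ends at a port of weighted degree at least $2+1/D$, a contradiction. Hence $|J_p|<\eta m$. Summing over $p$ gives the second assertion. □

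Let $\mathrm{pc}(G_0)$ be the least number of vertex-disjoint paths that cover the vertices of a graph $G_0$. The next fact is the gap form, through the PCP theorem [1], of the hardness of the traveling salesman problem with distances one and two [13].

**Fact 2.** *There is a constant $0<\gamma<1$ such that, given an $n$-vertex graph $G_0$ and an integer $1\le k\le n$, it is NP-hard to distinguish (yes) $\mathrm{pc}(G_0)\le k$ from (no) $\mathrm{pc}(G_0)\ge k+\gamma n$.*

**Theorem 1.** *There are constants $D$ and $0<\epsilon<1/D$ with the following property. Given a graph with costs in $\{0,1\}$ and symmetric weights in $\{0,1/D,1\}$, and a number $K$, it is NP-hard to distinguish between two cases:*

- *some spanning tree has cost at most $K$ and weighted degree at most 1;*
- *every spanning tree of cost at most $(1+\epsilon)K$ has weighted degree at least $2+1/D$.*

*Hence WDBoundedTree has no $(1+\epsilon,2+\epsilon)$-approximation unless P = NP.*

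*Proof.* Let $\eta=\gamma/4$, and take $D$ from Fact 1. Apply the reductions of Facts 1 and 2 to the same instance of satisfiability. This gives $H$ and $(G_0,k)$ that are both in the yes case or both in the no case.

Let $P=\{v_1,v_2\mid v\in V(G_0)\}$. The graph $G$ has a root $o$ and the ports $p^j$. The $2n$ ports with index $j$ form the $j$-th *copy*. For each $j\in J$, we add:

- for each vertex $v$ of $G_0$, a *tie* $v_1^jv_2^j$ of weight 0 and cost 0;
- for each edge $uv$ of $G_0$, heavy edges $u_2^jv_1^j$ and $v_2^ju_1^j$ of cost 0;
- for each vertex $v$ of $G_0$, an edge $ov_1^j$ of weight 0 and cost 1.

Finally we add guards, and give each light edge cost 1. Let $g=2n|\mathcal E|$ be the number of guards, and set
$$K=g+km+\eta nm\le(2D+2)nm .$$

Let $T$ be any spanning tree, and let $n_j$ be the number of components formed in copy $j$ by the cost 0 edges of $T$. The tree has $g+2nm$ edges, of which $\sum_j(2n-n_j)$ have cost 0. Therefore
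$$c(T)=g+\sum_{j\in J}n_j. \tag{1}$$

(i) *The yes case.* Cover $G_0$ by at most $k$ disjoint paths, and orient each path. Take all ties. In each copy $j\notin C$, take $u_2^jv_1^j$ for every arc $(u,v)$ of the paths. These copies have at most $k$ components each, and the other copies have $n$ each.

Join every component to $o$ by one edge, and attach the guards as in Lemma 1(i). The result is a spanning tree, and its cost is at most $K$ by (1). A port in a copy $j\notin C$ has at most one heavy edge and no light edge. A port in a copy $j\in C$ has no heavy edge. Hence the weighted degree is at most 1.

(ii) *The no case.* Let $T$ be a spanning tree of weighted degree less than $2+1/D$. Guards have only light edges, so Lemma 1(ii) applies. Let $d_j$ be the number of ports in copy $j$ with two heavy edges. Then $\sum_jd_j<2\eta nm$.

Take the cost 0 edges of $T$ in copy $j$. Delete one heavy edge at each of those $d_j$ ports, and add all missing ties. At most $n_j+d_j$ components result, and the remaining heavy edges form a matching.

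Contracting the ties gives a multigraph on $V(G_0)$ of maximum degree at most 2, all of whose edges are edges of $G_0$. Each component is a path or a cycle, and so is covered by one path of $G_0$. Hence $n_j+d_j\ge k+\gamma n$. By (1),
$$c(T)>g+km+(\gamma-2\eta)nm=K+\eta nm\ge\Bigl(1+\frac{\eta}{2D+2}\Bigr)K .$$
Thus $\epsilon=\eta/(2D+2)$ has the required property.

Now set $b\equiv1$. In the yes case, a $(1+\epsilon,2+\epsilon)$-approximation algorithm returns a tree of cost at most $(1+\epsilon)K$ and weighted degree less than $2+1/D$. In the no case there is no such tree, so the algorithm distinguishes the cases. □

The loss persists when the weights are small compared with the bounds. For any integer $B\ge1$, attach $B-1$ pendant heavy edges of cost 0 to every vertex of $G$, and set $b\equiv B$. It follows that weighted degree $B+(1+\epsilon)w_{\max}$ is NP-hard to attain with cost ratio $1+\epsilon$.

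Say that a tree is *feasible up to $q$ edges* if, at each vertex $v$, the bound $b(v)$ holds after ignoring at most $q$ of the tree edges at $v$.

**Corollary 1.** *For feasible instances of WDBoundedTree with fixed weights, a tree of at most optimal cost that is feasible up to two edges can be found in polynomial time. Finding one that is feasible up to one edge is NP-hard.*

*Proof.* In Theorem 1, a tree that is feasible up to one edge has weighted degree at most 2. This gives the hardness.

The positive part is implicit in [11, Algorithm 2]. That algorithm keeps the constraint of $v$ until the current fractional solution $x$ satisfies $\sum_{e\in S}(1-x(e))\le2$, where $S$ is the set of undecided edges at $v$. At that moment, the chosen and undecided edges at $v$ together weigh at most
$$b(v)+\sum_{e\in S}w(e,v)(1-x(e)).$$
The last sum is at most the weight of the two heaviest edges of $S$. Ignoring these two edges restores the bound. □

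## 3 Hardness for Survivable Networks

In Section 2, the costs prevent a solution from using guards as free connections between ports. We now remove the costs. All ports are attached to one of two terminals, and each guard sees ports of only one terminal. Extra light edges then cannot help to connect the terminals.

We replace Fact 2 by the hardness of the maximum cut problem in cubic graphs [2].

**Fact 3.** *There is a constant $0<\gamma<1$ such that, given an $n$-vertex cubic graph $G_0$ and an integer $1\le k\le 3n/2$, it is NP-hard to distinguish (yes) some cut has at least $k$ edges from (no) every cut has at most $k-\gamma n$ edges.*

**Theorem 2.** *There is a constant $D$ with the following property. Given a graph with symmetric weights in $\{0,1/D,1\}$, two vertices $s,t$ and an integer $R\ge2$, call a spanning subgraph admissible if it is 2-edge-connected and has $R$ edge-disjoint $s$–$t$ paths. It is NP-hard to distinguish between two cases:*

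- *some admissible subgraph has weighted degree at most 1;*
- *every admissible subgraph has weighted degree at least $2+1/D$.*

*Proof.* Let $\eta=\gamma/110$, and take $D$ from Fact 1. As before, we obtain $H$ and $(G_0,k)$ that are both in the yes case or both in the no case. Let $P=\{v_i\mid v\in V(G_0),\ i\in\mathbb Z_6\}$. Besides $s$ and $t$, the graph has the following parts.

- **Ports.** Each $v_i^j$ is joined by two parallel edges of weight 0 to $s$ if $i$ is even, and to $t$ if $i$ is odd.
- **Switches.** For all $v,i,j$, a *switch* $y_{v,i}^j$ is joined by heavy edges to $v_i^j$ and $v_{i+1}^j$. For fixed $(v,j)$, the six ports and six switches form a cycle of length 12, called a *ring*.
- **Couples.** Number the edges at each vertex of $G_0$ by $0,1,2$. If $uv$ has number $a$ at $u$ and $a'$ at $v$, add for every $j$ the weight 0 edges $y_{u,2a}^jy_{v,2a'}^j$ and $y_{u,2a+1}^jy_{v,2a'+1}^j$. Two switches joined in this way form a *couple*. Each switch lies in exactly one couple.
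- **Spares.** There are $6n\lfloor\eta m\rfloor$ *spare* vertices. Each has two parallel edges of weight 0 to $s$, and a heavy edge to every switch.
- **Guards.** Add guards. Join $z(v_i,h)$ by one edge of weight 0 to $s$ if $i$ is even, and to $t$ if $i$ is odd.

Set
$$R=2k(m-\lfloor\eta m\rfloor)\ge 2km-3\eta nm. \tag{2}$$

Let $V_s$ consist of $s$, the even ports, their guards and the spares. Let $V_t$ consist of $t$, the odd ports and their guards. No edge joins $V_s$ to $V_t$, and deleting both sets leaves the couples as components.

A ring has two perfect matchings. In *state* $\sigma\in\{0,1\}$, each $y_{v,i}^j$ is matched to $v_{i+\sigma}^j$. The two switches of a couple have indices of equal parity. Hence one is matched into $V_s$ and the other into $V_t$ exactly when their rings are in different states.

(i) *The yes case.* Let $\sigma:V(G_0)\to\{0,1\}$ define a cut with at least $k$ edges. Take all edges of weight 0 and the light edges of Lemma 1(i). For $j\notin C$, put each ring $(v,j)$ in state $\sigma(v)$. For $j\in C$, join each switch to a spare of its own. The weighted degree is at most 1.

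For each $j\notin C$, every edge of the cut gives two couples, each of which carries an $s$–$t$ path. These paths are edge-disjoint, and there are at least $R\ge2$ of them.

A cut with fewer than two edges would therefore have $s$, $t$, all ports and all spares on one side. A component of the other side would be a guard, a switch or a couple, and each of these has two leaving edges. So there is no such cut, and the subgraph is admissible.

(ii) *The no case.* Suppose that $F$ is admissible and has weighted degree less than $2+1/D$. A guard or a switch has only one edge of weight 0. Hence $F$ has a light edge at every guard and a heavy edge at every switch, and Lemma 1(ii) applies.

Call a ring *irregular* if one of its ports has two heavy edges in $F$, or if one of its switches is adjacent to a spare in $F$. There are fewer than $6\eta nm$ such ports. Each spare has at most two heavy edges, so there are at most $12\eta nm$ such switches. Thus at most $18\eta nm$ rings are irregular.

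In a regular ring, each of the six switches has at least one ring edge, and each of the six ports has at most one. These edges form a perfect matching, so the ring has a state. Assign state 0 to the irregular rings. For each $j$, the states define a cut of $G_0$, which has at most $k-\gamma n$ edges.

Extend $(V_s,V_t)$ to an $s$–$t$ cut by placing each couple on a side to which it has at least half of its heavy edges in $F$.

- A couple whose rings are both regular contributes one edge to this cut if their states differ, and none otherwise.
- Any other couple has at most four heavy edges, and so contributes at most two.

Each irregular ring meets six couples. The size of the cut is therefore at most
$$2m(k-\gamma n)+2\cdot6\cdot18\,\eta nm=2km-4\eta nm .$$
By (2), this is less than $R$, a contradiction. □

**Corollary 2.** *Unless P = NP, there is a constant $\epsilon>0$ such that MinimumWDNetwork has no $(2+\epsilon)$-approximation, and WDBoundedNetwork has no $(\alpha,2+\epsilon)$-approximation for any $\alpha$.*

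*Proof.* Admissibility is expressed by $r(s,t)=R$ and $r(u,v)=2$ for all other pairs. Take $\epsilon<1/D$, $b\equiv1$ and $c\equiv0$. □

## 4 Hardness for Matroid Bases

In this section, $E$ is partitioned into classes, and a *basis* contains exactly one edge from each class. Weights lie in $[0,1]$ and need not be symmetric. Bounds are arbitrary, and there are no costs.

A *fractional basis* $x$ is a convex combination of bases, and $d_w(v;x)=\sum_{e\ni v}w(e,v)x(e)$. The additive gap of the linear relaxation is
$$\Gamma=\sup\ \min_{F}\ \max_{v}\ \bigl(d_w(v;F)-d_w(v;x)\bigr),$$
where the supremum is over all instances and fractional bases $x$, and $F$ ranges over the bases.

**Lemma 2.** $3/2\le\Gamma\le2$.

*Proof.* The upper bound follows from [11, Theorem 9]. For the lower bound, take the class $\{u_1v_1,\dots,u_kv_k\}$ and the classes $\{ou_i,ov_i\}$ for $1\le i\le k$. Weights are 0 at $o$ and 1 elsewhere. The uniform fractional basis gives weighted degree $1/2+1/k$ to each $u_i$ and $v_i$. A basis that contains $u_iv_i$ gives weighted degree 2 to $u_i$ or $v_i$. Let $k$ tend to infinity. □

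We use the hardness of label cover [1, 15]. Write $[L]=\{1,\dots,L\}$.

**Fact 4.** *For every $\delta>0$ there is an integer $L\ge2$ with the following property. Consider a bipartite graph with sides $U,U'$ and a map $\pi_{uu'}:[L]\to[L]$ on each edge. A labeling of the vertices satisfies $uu'$ if $\pi_{uu'}$ sends the label of $u$ to that of $u'$. It is NP-hard to distinguish (yes) some labeling satisfies all edges from (no) every labeling satisfies less than a $\delta/4$ fraction of the edges.*

**Theorem 3.** *Fix $\alpha\ge0$. Consider the problem of distinguishing instances in which some basis obeys all bounds from instances in which every basis exceeds some bound by more than $\alpha$. This problem is solvable in polynomial time if $\alpha\ge\Gamma$, and is NP-hard if $\alpha<\Gamma$. In particular, it is NP-hard for every $\alpha<3/2$.*

*Proof.* If $\alpha\ge\Gamma$, it suffices to test whether some fractional basis obeys the bounds.

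Let $\alpha<\Gamma$. Fix an instance $I_0$ with $M$ edges, a fractional basis $x$ and a constant $0<\zeta<1$ such that every basis $F$ of $I_0$ has a vertex $v$ with
$$d_w(v;F)>d_w(v;x)+\alpha+\zeta. \tag{3}$$
Write $x$ as a convex combination of bases $F_1,\dots,F_q$ with coefficients $\lambda_1,\dots,\lambda_q$, and set $a_{i,v}=M-d_w(v;F_i)\in[0,M]$. Let $\delta=\zeta/(3qM)$, and take an instance of Fact 4. Let $\tau=\min\{\delta/2,\ \zeta/(2LM)\}$.

(i) *Construction.* Introduce variables $t_{u,\ell}\in[0,1]$ for $u\in U\cup U'$ and $\ell\in[L]$, with the inequalities
$$\sum_\ell t_{u,\ell}\le1,\qquad \sum_\ell(1-t_{u,\ell})\le L-1,\qquad t_{u,\ell}+\bigl(1-t_{u',\pi_{uu'}(\ell)}\bigr)\le1. \tag{4}$$
The first two are imposed for every vertex, and the last for every edge $uu'$ and label $\ell$.

Let $N\ge M$ be an integer chosen below. A *meter* consists of $N$ identical classes, each containing an *on-edge* and an *off-edge*. Its *value* in a basis is the fraction of these classes in which the on-edge is chosen. Each occurrence of a variable below receives its own meter.

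- For each inequality in (4), create a vertex whose bound is $N$ times the right-hand side. For a term $t$, attach to it one end of the on-edges of a meter for $t$. For a term $1-t$, attach one end of the off-edges instead. These ends have weight 1.
- For each $u\in U$ and each map $\varphi:[L]\to[q]$, create a copy of $I_0$ in which every bound is $M$. For each vertex $v$ of the copy and each $\ell$, attach to $v$ one end of the on-edges of a meter for $t_{u,\ell}$. These ends have weight $a_{\varphi(\ell),v}/N$.

Order the meters of each variable cyclically. For each two consecutive meters, create a vertex with bound $N$. Attach to it, with weight 1, one end of the on-edges of the first meter and one end of the off-edges of the second. All remaining ends go to a dummy vertex and have weight 0.

Let $Q$ be the largest number of meters of one variable, and choose $N$ so that $(2LQ+2)/N\le\tau$. Since $I_0$, $L$ and $\tau$ are fixed, the construction has polynomial size.

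(ii) *The yes case.* Let $t$ be the indicator vector of a labeling that satisfies all edges, and give every meter the value of its variable. In the copy for $(u,\varphi)$, use $F_{\varphi(\ell)}$, where $\ell$ is the label of $u$. Every vertex of the copy then has weighted degree exactly $M$. The other bounds hold because $t$ satisfies (4) and the meters of each variable agree.

(iii) *The no case.* Suppose that a basis exceeds no bound by more than $\alpha<2$. Then the value of each meter exceeds that of its cyclic successor by at most $2/N$. So the meters of one variable agree within $2Q/N\le\tau$. Give each variable the value of one of its meters. By the choice of $N$, the inequalities (4) hold within $\tau$.

We claim that some $u\in U$ has $t_{u,\ell}<\delta$ for all $\ell$. Otherwise, give each $u\in U$ a label $\ell$ with $t_{u,\ell}\ge\delta$. Every neighbor $u'$ then has $t_{u',\pi_{uu'}(\ell)}\ge\delta/2$, and at most $4/\delta$ labels of $u'$ have a value this large. Choosing one of them uniformly at random satisfies each edge with probability at least $\delta/4$, a contradiction.

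Fix such a vertex $u$. The numbers $t_{u,1},\dots,t_{u,L}$ are less than $\delta$ and have sum at least $1-\tau$. For each $i<q$, cut this list where its partial sum first reaches $\lambda_1+\dots+\lambda_i$, or at its end if this never happens. We obtain $q$ blocks, and the $i$-th has sum at least $\lambda_i-\delta-\tau$. Let $\varphi$ send each label to the index of its block.

In the copy for $(u,\varphi)$, the meters place on each vertex $v$ a weight of at least
$$\sum_{i=1}^q a_{i,v}(\lambda_i-\delta-\tau)-LM\tau\ \ge\ M-d_w(v;x)-qM(\delta+\tau)-LM\tau\ \ge\ M-d_w(v;x)-\zeta .$$
By (3), some vertex of this copy has weighted degree greater than $M+\alpha$, a contradiction. □

## 5 Concluding Remarks

We have shown that weights make degree bounded network design harder than the one-edge guarantees for unit weights and for scheduling suggest. Several questions remain.

First, we have not decided whether MinimumWDTree, which has no costs, admits a 2-approximation. Our reduction needs either costs or a large connectivity requirement to stop the guards from serving as connections. A 2-approximation would show that costs strictly increase the necessary degree violation, unlike in the classical guarantees [6, 10, 16, 17].

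Second, the constants in Theorems 1 and 2 are far from the known upper bounds. The method of Section 4 does not transfer directly to trees, because it uses many edges between the same two vertices. Finally, the exact value of $\Gamma$ is not determined here.
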